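# Robust imbalanced classification using near-miss instances: the exact cost of corrupted positivity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imbalanced classification; Learning using privileged information; Soft labels; Adversarial corruption

## Abstract

If positives make up a fraction $p$ of the data, an adversary who corrupts a fraction $p$ can erase them all. We ask whether near-miss instances allow learning to survive this. We assume that the positivity behind the label is an arbitrary function of the features plus Gaussian noise of known variance, and that relative risks are bounded. For every corruption rate $\rho$, we determine the large-sample minimax excess balanced error up to logarithmic factors. It equals $p^{0.386\ldots+o(1)}$ at $\rho=p$. It vanishes if and only if $\log(1/\rho)\gg(\log(1/p))^{1/3}$. At $\rho=p^\alpha$, near misses improve polynomially on binary labels exactly when $\alpha<\pi^2/4$. The optimum is attained by rebalanced soft-label learning with an explicit non-monotone label. Every monotone label, including the sigmoid at any temperature and with any label smoothing, has constant worst-case excess error when $\alpha<1$.

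## 1. Introduction

Records of rare events are often the least reliable part of a data set. A flood can destroy the gauge that should measure it, an accident can go unreported, and a sensor fault can pose as an extreme event. A very small corruption rate can therefore make binary labels worthless.

Tanimoto et al. (2022) studied problems in which the label is $y=I(z\ge\theta)$ and the real-valued *positivity* $z$ is observed in training. They replaced $y$ by a sigmoid soft label, rebalanced the class costs, and proved a trade-off between variance and bias. They remarked that under severe noise this method is only about as robust as cost-sensitive learning. They suggested label smoothing and left the design of a more robust labeling function open (their Section 3.3).

Near misses, however, can far outnumber the records that an adversary is able to change. This suggests a question: **how much corruption can near misses absorb, and which soft label absorbs the most?**

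Existing guarantees do not answer it. With binary labels and $N$ clean instances, the excess balanced error of a class of VC dimension $d$ is bounded by $\sqrt{d/(Np)}$ up to logarithms (Aghbalou et al., 2024). Diochnos et al. (2026) handle symmetric random label flips, with sample sizes polynomial in $1/p$. Faletto and Bien (2023) borrow strength from more common ordinal outcomes in a parametric model without corruption.

We answer the question for Gaussian noise, as in Fig. 2(a) of Tanimoto et al. (2022), with no model for the mean function. We make three contributions.

1. We construct a bounded soft label that tolerates corruption rates far above $p$, even if the training distribution has no positives (Theorem 4.2).
2. We prove a matching lower bound for all learners (Theorem 4.3). It gives the minimax exponent in closed form and a necessary and sufficient condition for consistency.
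3. We prove that no monotone soft label improves on the exponent of binary labels (Theorem 4.4).

## 2. Problem statement

Let $P$ be the law of $(x,z)$, let $y=I(z\ge\theta)$, and let $p=P(y=1)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Assumption 1.** $z=\mu(x)+\xi$, where $\mu$ is an arbitrary measurable function and $\xi\sim\mathcal N(0,1)$ is independent of $x$.

**Assumption 2.** $P(y=1\mid x)\le q$ for all $x$, and $p\ge q/K$.

Thus $K$ bounds the risk of an instance relative to the average risk. We shift $z$ and $\theta$ so that $q=\bar\Phi(\theta)$. Then $\mu\le0$ and
$$P(y=1\mid x)=\eta(\mu(x)),\qquad \eta(m):=\bar\Phi(\theta-m).$$

**Assumption 3.** The class $\mathcal G$ of classifiers $g:\mathcal X\to\{0,1\}$ is pointwise measurable and has VC dimension $d\ge3$. There are $d$ disjoint infinite subsets of $\mathcal X$ on which $\mathcal G$ realizes all $2^d$ patterns that are constant on each subset.

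The subsets are needed only for lower bounds. Half-spaces in $\mathbb R^{d-1}$ satisfy the assumption.

The balanced accuracy and the excess balanced error are
$$\mathrm{BA}(g)=\frac12+\frac{\mathrm{Cov}_P(y,g(x))}{2p(1-p)},\qquad \mathcal E(g)=\sup_{g'\in\mathcal G}\mathrm{BA}(g')-\mathrm{BA}(g).\tag{1}$$

The learner receives $N$ independent draws from a law $\tilde P$ with $\mathrm{TV}(\tilde P,P)\le\rho$. It knows $q$ and $\rho$, but not $\mu$ or $p$. We call such a pair $(P,\tilde P)$ *admissible* and set
$$\mathcal R_N=\inf_{\hat g}\ \sup_{(P,\tilde P)}\ \mathbb E\,\mathcal E(\hat g),\qquad \mathcal R_\infty=\lim_{N\to\infty}\mathcal R_N .$$
The infimum includes randomized learners and learners whose output lies outside $\mathcal G$.

Throughout, $q$ is below a small absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. In particular, $q\asymp e^{-\theta^2/2}/\theta$.

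## 3. Learning with corrupted positivity

### 3.1. Proposed soft label

For a labeling function $s:\mathbb R\to[0,1]$, let $\bar s$ be the sample mean of $s(z_n)$. With the zero–one loss, the rebalanced objective of Tanimoto et al. (2022) is
$$\frac1{2N}\sum_{n=1}^N\left\{\frac{s(z_n)}{\bar s}(1-g(x_n))+\frac{1-s(z_n)}{1-\bar s}g(x_n)\right\}=\frac12-\frac{\widehat{\mathrm{Cov}}(s,g)}{2\bar s(1-\bar s)}.\tag{2}$$
Minimizing it means maximizing the empirical covariance. Increasing affine changes of $s$, such as label smoothing, do not change the solution. We may therefore design any bounded real function and rescale it into $[0,1]$ afterwards.

Given an error level $r\in(0,1/2]$, put $\omega=\sqrt{2\log(1/r)}$. For $\operatorname{Re}w>0$, define
$$S(w)=\frac1{2\pi}\int_{-\omega}^{\omega}\frac{\omega^2-t^2}{w-it}\,dt=\frac1\pi\left[(w^2+\omega^2)\arctan\frac\omega w-\omega w\right].\tag{3}$$
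This function extends continuously to the imaginary axis. Its real part is the Poisson integral of the boundary values
$$\operatorname{Re}S(it)=\tfrac12(\omega^2-t^2)_+.\tag{4}$$
Let
$$\Psi(w)=\tfrac12(\theta-w)^2-S(w),\qquad c=\operatorname*{argmin}_{u\ge0}\Psi(u).$$
When $c>0$, set
$$a(v)=\frac{e^{-\theta^2/2}}{2\pi}\,\frac{e^{\Psi(c+iv)}}{c+iv},\qquad J(t)=\int_{\mathbb R}\frac{c\,a(v)\,dv}{\pi(c^2+(t-v)^2)},\qquad B=\int_{\mathbb R}|a(v)|\,dv.$$
The proposed label is
$$s^*(z)=\int_{-\omega}^{\omega}J(t)\,e^{S(it)+t^2/2+itz}\,dt.\tag{5}$$

It is real by conjugate symmetry. It tends to zero as $z\to\pm\infty$, so a wildly positive record receives almost the same label as a wildly negative one.

**Algorithm 1. Learning with corrupted positivity**

1. Set $r=\min\{\rho+\sqrt{d/N},\,1/2\}$.
2. If $c>0$ and $B<r$, take $s=s^*$. Otherwise take $s(z)=I(z\ge\theta)$.
3. Return $\hat g\in\operatorname*{argmax}_{g\in\mathcal G}\sum_n(s(z_n)-\bar s)g(x_n)$.

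The last step is one weighted classification problem.

### 3.2. Comparison with binary labels and regression

Consider two equally likely feature values with risks $q$ and $q-\delta$ in random order, where $\delta=\min\{\rho,q/2\}$. The adversary can lower the larger risk to $q-\delta$, after which the binary labels reveal nothing about the order. By (1), every learner that sees only $(x,y)$ has worst-case excess error
$$\gtrsim\min\{1,\rho/q\}.\tag{6}$$
This is the familiar indistinguishability argument for malicious noise (Kearns & Li, 1993).

If $\mu$ belonged to a small known class, one could fit it by robust regression. Here only the comparison class $\mathcal G$ is restricted, and $\mu$ cannot be estimated uniformly from any finite sample. Algorithm 1 never estimates it.

## 4. Theoretical analysis

### 4.1. Setup

Our bounds are expressed through
$$\lambda(r)=-\Psi(c)=\max_{u\ge0}\left\{S(u)-\tfrac12(\theta-u)^2\right\},$$
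with the convention $\lambda(r)=\lambda(1/2)$ for $r>1/2$. Appendix A shows that $\lambda=\frac{\theta^2}{2}\kappa(\omega^2/\theta^2)$, where
$$\kappa(\alpha)=\begin{cases}\alpha-1+\sqrt\alpha\,\tan\beta-\dfrac{2\alpha\beta}{\pi},&0<\alpha<\pi^2/4,\\[2mm] \alpha-1,&\alpha\ge\pi^2/4,\end{cases}\tag{7}$$
and $\beta\in(0,\pi/2)$ solves $1+\beta\tan\beta=\pi/(2\sqrt\alpha)$.

### 4.2. Upper bound

Define the bias of a label by
$$\operatorname{bias}(s)=\sup_{m\le0}|\mathbb E\,s(m+\xi)-\eta(m)|.$$
Corruption and sampling add an error proportional to $r\|s\|_\infty$. The label (5) controls the two terms together.

**Proposition 4.1** (*Bias and range*). *If $c>0$, then $\operatorname{bias}(s^*)+r\|s^*\|_\infty\le B$.*

**Theorem 4.2** (*Excess error of Algorithm 1*). *Under Assumptions 1–3, with $\lambda=\lambda(\rho+\sqrt{d/N})$,*
$$\mathbb E\,\mathcal E(\hat g)\lesssim K\sqrt{1+\lambda}\;e^{-\lambda}.$$

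Both proofs are in Appendix B. The idea is to write $\eta$ on the half-line $m\le0$ as a superposition of waves $e^{itm}$. Undoing the Gaussian noise costs a factor $e^{t^2/2}$ at frequency $t$. The factor $e^{S(it)}$ makes the total cost equal at all retained frequencies.

### 4.3. Lower bound and the exact exponent

**Theorem 4.3** (*Minimax lower bound*). *Under Assumptions 1–3, with $K\ge2$ and $\lambda=\lambda(\rho+d/N)$,*
$$\mathcal R_N\gtrsim\frac{e^{-\lambda}}{1+\lambda}.$$
*This holds even if the adversary may change only the positivity.*

The proof is in Appendix C. For $\rho>0$ and $\lambda=\lambda(\rho)$, the two theorems give
$$\frac{e^{-\lambda}}{1+\lambda}\ \lesssim\ \mathcal R_\infty\ \lesssim\ K\sqrt{1+\lambda}\;e^{-\lambda}.\tag{8}$$
For fixed $K$, the gap is polylogarithmic in the error itself, uniformly in $q$ and $\rho$.

**Corollary 4.3.1** (*Exact exponent*). *Let $q\to0$, $2\le K\le q^{-o(1)}$, and $\rho=q^\alpha$ for fixed $\alpha>0$. If $N\ge d/\rho^2$, then*
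$$\mathcal R_N=q^{\kappa(\alpha)+o(1)}.$$
*Moreover, $\kappa(\alpha)>(\alpha-1)_+$ if and only if $\alpha<\pi^2/4$.*

Indeed, $\theta^2\sim2\log(1/q)$, and $\omega^2/\theta^2\to\alpha$ in both theorems. The last claim holds because $\lambda>0$ always, while $\lambda>(\omega^2-\theta^2)/2$ exactly when $c>0$.

**Corollary 4.3.2** (*Cube-root law*). *Fix $K\ge2$, let $q\to0$, and let $\rho,d,N$ vary arbitrarily. Then*
$$\mathcal R_N\to0\quad\Longleftrightarrow\quad\frac{\log\big(1/(\rho+d/N)\big)}{(\log(1/q))^{1/3}}\to\infty .$$
*If $(\log(1/q))^{1/3}\ll\log(1/\rho)\ll\log(1/q)$, then*
$$\log\frac1{\mathcal R_\infty}=\left(\frac4{3\pi}+o(1)\right)\frac{(\log(1/\rho))^{3/2}}{(\log(1/q))^{1/2}}.$$

By Lemma A.1, $\lambda(r)\to\infty$ exactly when $\omega^3/\theta\to\infty$. This condition holds for $r=\rho+d/N$ if and only if it holds for $r=\rho+\sqrt{d/N}$, which gives the equivalence. The second claim follows from (8) and Lemma A.1(a).

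In particular, consistent learning is possible with $N=d\,p^{-o(1)}$ instances, of which a fraction $p^{o(1)}$ is corrupted.

Theorem 4.2 also covers some very large relative risks. Suppose that $q=p^\gamma$ with $4/\pi^2<\gamma\le1$, and take $K=q/p$. Then $\gamma(1+\kappa(1/\gamma))>1$. By continuity of $\kappa$, Algorithm 1 with $N\ge d/\rho^2$ is consistent at $\rho=p^{1-\delta}$ for some $\delta=\delta(\gamma)>0$.

### 4.4. Limitation of monotone soft labels

**Theorem 4.4** (*Monotone labels*). *Let $K\ge2$ and $0<\rho\le1$. Let $s$ be bounded, nondecreasing and nonconstant. It may depend on $q$ and $\rho$. Then there is an admissible pair for which every maximizer $g\in\mathcal G$ of $\mathrm{Cov}_{\tilde P}(s(z),g(x))$ satisfies*
$$\mathcal E(g)\gtrsim\frac{\log(1+\rho/q)}{\log(1/q)}.$$

The proof is in Appendix D. At $\rho=q^\alpha$, the bound is $\gtrsim1-\alpha$ for $\alpha<1$, and it is $q^{\alpha-1+o(1)}$ for $\alpha\ge1$. Thus, even with unlimited data, no preassigned temperature or other monotone labeling function in (2) improves on the exponent in (6).

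### 4.5. Connection to functional estimation in mixtures

Several ingredients of our argument are known. Lower bounds under contamination come from a total variation modulus of continuity (Chen et al., 2018). Such moduli are dual to bias–variance trade-offs for linear estimators (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). Multiplying by an analytic function with prescribed boundary modulus is the device behind Carleman's formula (Aizenberg, 1993). Our contribution is the solution of the extremal problem for a Gaussian tail probability, together with its consequences for classification.

The closest statistical result is that of Carpentier et al. (2021). They locate the endpoint of a one-sided Gaussian mixture at resolution $(\log N)^{-3/2}$, using Chebyshev polynomials. Equating this resolution with $1/\theta$, the scale on which $\eta$ changes, already suggests a cube-root law. A similar law holds for noisy population recovery, where Polyanskiy et al. (2017) use complex analysis to determine the sample complexity up to constants in the exponent.

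In our problem those constants determine the power of $q$, so order-of-magnitude estimates give neither (7) nor the threshold $\pi^2/4$. Jung and Gao (2026) prove sharp total variation inequalities for Gaussian mixtures whose means lie in a fixed compact set. Our means range over a half-line.

## 5. Numerical values

Table 1 evaluates (7). Larger exponents mean smaller errors. In the first three columns, the adversary can remove every positive.

**Table 1.** Exponent of $q$ in the large-sample excess error at $\rho=q^\alpha$, for fixed $K\ge2$.

| $\alpha$ | $1/4$ | $1/2$ | $1$ | $2$ | $\pi^2/4$ |
|---|---|---|---|---|---|
| Binary labels or best monotone label | 0 | 0 | 0 | 1 | 1.467 |
| Algorithm 1 (minimax) | 0.051 | 0.141 | 0.387 | 1.063 | 1.467 |

## 6. Summary

Near misses make imbalanced classification robust to corruption far larger than the positive class. Under Gaussian noise, we have found the exact exponent of this robustness and a soft label that attains it. Within rebalanced soft-label learning, the gain requires giving up monotonicity.

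The results assume a known noise law, a known bound $q$, and exact minimization of a weighted zero–one loss. Two exponents remain undetermined. When sampling error dominates corruption, our bounds involve $d/N$ and $\sqrt{d/N}$, respectively. When $K$ is polynomial in $1/q$, they differ by a polynomial factor.

## Appendix A. The saddle point

Differentiating (3) gives
$$\Psi'(w)=\frac2\pi\Big(\omega+w\arctan\frac w\omega\Big)-\theta,$$
$$\Psi''(w)=\frac2\pi\Big(\arctan\frac w\omega+\frac{\omega w}{w^2+\omega^2}\Big),\qquad \Psi'''(w)=\frac{4\omega^3}{\pi(w^2+\omega^2)^2}.$$
Both terms of $\Psi''$ have positive real part when $\operatorname{Re}w>0$. Hence $\Psi$ is strictly convex on $[0,\infty)$, and $\operatorname{Re}\Psi$ is even and concave along vertical lines.

We have $\Psi'(0)=2\omega/\pi-\theta$ and $\Psi'(\theta)=-S'(\theta)>0$. Thus $c=0$ if $\omega\ge\pi\theta/2$, and then $\lambda=(\omega^2-\theta^2)/2$. Otherwise $c=\omega\tan\beta\in(0,\theta)$, where $\theta=\frac2\pi(\omega+c\beta)$. Substituting into (3) yields
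$$\lambda=\frac{\omega^2-\theta^2}2+\frac{\theta c}2-\frac{\omega^2\beta}\pi .$$
This proves (7). Both $c$ and $\lambda$ are continuous in $\omega$. By (4), $\lambda$ is nondecreasing in $\omega$.

**Lemma A.1.**

(a) *If $\omega\le\theta$, then $c\ge\theta/3$ and $\lambda=(1+O(\omega/\theta))\,\dfrac{2\omega^3}{3\pi\theta}$.*

(b) *$\lambda\gtrsim\min\{\omega,\theta\}^3/\theta$.*

(c) *$0\le\lambda-(\omega^2-\theta^2)/2\le c^3/\omega$.*

*Proof.* The integral in (3) gives, for $u>0$,
$$\frac{2\omega^3}{3\pi}\,\frac{u}{u^2+\omega^2}\le S(u)\le\frac{2\omega^3}{3\pi u}.$$
The saddle equation gives $c\ge\theta-2\omega/\pi$. Since $S(\theta)\le\lambda\le S(c)$, we obtain (a), and also (b) for $\omega\le\theta$. Monotonicity gives the rest of (b).

For (c), use $0\le\Psi''(u)\le4u/(\pi\omega)$ in the identity
$$\lambda-\frac{\omega^2-\theta^2}2=\Psi(0)-\Psi(c)=\int_0^c u\Psi''(u)\,du.\qquad\square$$

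**Lemma A.2** (*Uniform Laplace estimate*). *If $c>0$, then $\tau:=\Psi''(c)^{-1/2}$ satisfies $1\le\tau\le\sqrt{\pi\theta/c}$. There is an absolute constant $M\ge1$ with the following property. If $c^3\ge M\theta$, and $A(w)$ is either $1/w$ or $\theta w/(w+\theta)^3$, then*
$$\tfrac13\tau A(c)e^{-\lambda}\le\frac1{2\pi}\int_{\mathbb R}(Ae^{\Psi})(c+iv)\,dv\le\frac1{2\pi}\int_{\mathbb R}|Ae^{\Psi}|(c+iv)\,dv\le\tau A(c)e^{-\lambda}.$$

*Proof.* Let $R=\sqrt{c^2+\omega^2}$. Since $\theta\le c+\omega$, $c<\theta$ and $\omega<\pi\theta/2$, we have $\theta/\sqrt2\le R\le2\theta$. Also
$$\Psi''(c)=\tfrac2\pi(\beta+\sin\beta\cos\beta)\in\left[\tfrac{2c}{\pi R},\,1\right],$$
which bounds $\tau$. For $|v|\le R/2$ we have $|c+iv\pm i\omega|\ge R/2$, so $|\Psi'''(c+iv)|\lesssim1/\theta$.

Take any sequence of parameters with $c^3/\theta\to\infty$. Then $\tau/c\to0$ and $\tau^3/\theta\to0$. For each fixed $u$, it follows that
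$$\Psi(c+i\tau u)-\Psi(c)\to-u^2/2,\qquad A(c+i\tau u)/A(c)\to1.$$
The real part of the first expression is even and concave in $u$, and it vanishes at zero. It is therefore nonpositive, and eventually it is at most $-|u|/4$ for all $|u|\ge1$. The second expression eventually has modulus at most $1+|u|$.

The first integral in the statement is real by symmetry. By dominated convergence, both middle terms, divided by $\tau A(c)e^{-\lambda}$, tend to $(2\pi)^{-1/2}\in(1/3,1)$. Since the sequence was arbitrary, a suitable $M$ exists. $\square$

From now on, take $q$ small enough that $\theta\ge5$ and $\theta^2>27M$. Lemma A.1 then gives
$$c^3\le M\theta\quad\Longrightarrow\quad\omega>\theta,\qquad\theta^2\lesssim\lambda\le\frac{\omega^2-\theta^2}2+M.\tag{A.1}$$

## Appendix B. Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** Laplace inversion of the Gaussian tail gives
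$$\eta(m)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{w^2/2-w(\theta-m)}}{w}\,dv=\int_{\mathbb R}a(v)\,e^{S(w)+wm}\,dv,\qquad w=c+iv.\tag{B.1}$$
For $m\le0$, the function $e^{S(w)+wm}$ is bounded and analytic on the right half-plane and continuous up to the boundary. It is therefore the Poisson integral of its boundary values. Fubini's theorem yields
$$\eta(m)=\int_{\mathbb R}J(t)e^{S(it)+itm}\,dt.$$
Since $\mathbb Ee^{it\xi}=e^{-t^2/2}$, the expectation $\mathbb E s^*(m+\xi)$ is the same integral restricted to $|t|\le\omega$. By (4),
$$\operatorname{bias}(s^*)\le\int_{|t|>\omega}|J|,\qquad\|s^*\|_\infty\le e^{\omega^2/2}\int_{|t|\le\omega}|J|.$$
The claim follows from $r=e^{-\omega^2/2}$ and $\|J\|_1\le\|a\|_1=B$. $\square$

**Proof of Theorem 4.2.** If $\rho+\sqrt{d/N}>1/2$, then $\lambda\le\log2$ and the claim is trivial. So let $r=\rho+\sqrt{d/N}\le1/2$. For any bounded $s$ and any $g$,
$$|\mathrm{Cov}_P(s,g)-\mathrm{Cov}_P(y,g)|\le\operatorname{bias}(s),\qquad|\mathrm{Cov}_{\tilde P}(s,g)-\mathrm{Cov}_P(s,g)|\lesssim\rho\|s\|_\infty .$$
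A binary class of VC dimension $d$ has Rademacher average $\lesssim\sqrt{d/N}$ (Vershynin, 2018, Section 8.3). Symmetrization and contraction therefore give
$$\mathbb E\sup_{g\in\mathcal G}|\widehat{\mathrm{Cov}}(s,g)-\mathrm{Cov}_{\tilde P}(s,g)|\lesssim\|s\|_\infty\sqrt{d/N}.$$
The hard label has zero bias and norm one. Hence (1) and Proposition 4.1 imply
$$\mathbb E\,\mathcal E(\hat g)\lesssim\frac Kq\big(\operatorname{bias}(s)+r\|s\|_\infty\big)\le\frac Kq\min\{B,r\},$$
where $B=\infty$ if $c=0$.

Suppose that $c^3\ge M\theta$. Lemma A.2 with $A(w)=1/w$ gives $B\lesssim q(\theta\tau/c)e^{-\lambda}$. If $\omega\le\theta$, then $\theta\tau/c\lesssim1$ by Lemma A.1(a). If $\omega>\theta$, then $\tau/c\le\sqrt{\pi/M}$ and $\theta\lesssim\sqrt\lambda$. In both cases $B\lesssim q\sqrt{1+\lambda}\,e^{-\lambda}$.

If instead $c^3<M\theta$, then (A.1) gives $r\lesssim e^{-\theta^2/2-\lambda}\lesssim q\sqrt\lambda\,e^{-\lambda}$. $\square$

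## Appendix C. Proof of Theorem 4.3

We first construct a perturbation of the distribution of means that the noise hides but that changes the positive rate.

**Lemma C.1.** *For $0<r\le1/2$ and $\lambda=\lambda(r)$, there is a real function $f$ supported on $(-\infty,0]$ such that*
$$\int f=0,\qquad\|f\|_1\le1,\qquad\|f*\varphi\|_1\le r,\qquad\int\eta f\gtrsim\frac{q\,e^{-\lambda}}{1+\lambda}.$$

*Proof.* First suppose that $c^3\ge M\theta$. Then $1\le\omega<\pi\theta/2$, and $\omega^3/\theta\lesssim\lambda$ by Lemma A.1(b). Put
$$H(w)=\frac{\theta w^2}{(w+\theta)^3},\qquad G(w)=e^{-S(w)}H(w).$$
On the right half-plane, $|G(w)|\le\theta/|w+\theta|$, so $G$ has uniformly bounded $L^2$ norms on vertical lines. By the Paley–Wiener theorem (Rudin, 1987, Theorem 19.2),
$$G(w)=\int_{-\infty}^0e^{wm}f(m)\,dm$$
for some $f\in L^2$, whose Fourier transform is $F(t)=G(it)$. Conjugate symmetry makes $f$ real.

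We use the Carlson–Beurling inequality
$$\|f\|_1^2\lesssim\|F\|_2\|F'\|_2.\tag{C.1}$$
It follows from $\|f\|_1\le\sqrt{2u}\,\|f\|_2+\sqrt{2/u}\,\|mf\|_2$ by optimizing $u>0$ and applying Plancherel's theorem.

*Size of $f$.* The derivative $S'(w)=\frac2\pi(w\arctan(\omega/w)-\omega)$ has only logarithmic singularities on the boundary, at $\pm i\omega$. Thus $F$ is locally absolutely continuous. Scaling and the integral in (3) give, respectively,
$$\int_{|t|\le2\omega}|S'(it)|^2dt\lesssim\omega^3,\qquad|S'(it)|\lesssim\frac{\omega^3}{t^2}\quad(|t|\ge2\omega).\tag{C.2}$$
On the imaginary axis,
$$|H(it)|=\frac{\theta t^2}{(t^2+\theta^2)^{3/2}}\le\frac{t^2}{\theta^2},\qquad|H'(it)|\le\frac{2|t|}{\theta^2},\qquad\|H\|_2^2\asymp\theta,\qquad\|H'\|_2^2\asymp\frac1\theta.$$
Splitting the integral at $|t|=2\omega$, we obtain
$$\|S'H\|_2^2\lesssim\frac{\omega^7}{\theta^4}+\frac{\omega^6}{\theta^3}\lesssim\frac{\lambda^2}\theta.$$
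Since $|e^{-S}|\le1$, inequality (C.1) gives $\|f\|_1\lesssim\sqrt{1+\lambda}$. In particular, $\int f=F(0)=0$.

*Size of $f*\varphi$.* Its Fourier transform is $F_1(t)=F(t)e^{-t^2/2}$. Put $\chi(t)=\min\{r,e^{-t^2/2}\}$. By (4),
$$|F_1|=\chi|H|,\qquad|F_1'|\le\chi\big(|H'|+|t||H|+|S'H|\big).$$
Since $\omega\ge1$, we have $\int|t|^j\chi^2\lesssim r^2\omega^{j+1}$ for $0\le j\le6$. Together with (C.2), this gives
$$\|F_1\|_2^2\lesssim r^2\omega^5/\theta^4,\qquad\|F_1'\|_2^2\lesssim r^2\omega^7/\theta^4.$$
Applying (C.1) to $f*\varphi$ yields $\|f*\varphi\|_1\lesssim r\omega^3/\theta^2\lesssim r\sqrt\lambda$.

*Change in the positive rate.* By (B.1), Fubini's theorem and Lemma A.2 with $A(w)=H(w)/w$,
$$\int\eta f=\int_{\mathbb R} a(v)H(c+iv)\,dv\gtrsim e^{-\theta^2/2}\frac{c}{\theta^2}e^{-\lambda}\asymp q\,\frac c\theta\,e^{-\lambda}.$$
If $\omega\le\theta$, then $c/\theta\ge1/3$. Otherwise $c\ge1$ and $\theta\lesssim\sqrt\lambda$. Hence $c/\theta\gtrsim(1+\lambda)^{-1/2}$. Dividing $f$ by a sufficiently large constant multiple of $\sqrt{1+\lambda}$ proves the lemma in this case.

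*The case $c^3<M\theta$.* By continuity, some $\omega_1\in(\theta,\omega)$ has a saddle point $c_1$ with $c_1^3=M\theta$. Let $r_1=e^{-\omega_1^2/2}$ and $\lambda_1=\lambda(r_1)\le\lambda$. Multiply the function constructed for $r_1$ by $r/r_1<1$. Both norm constraints hold. By (A.1) at $\omega_1$ and Lemma A.1(c) at $\omega$,
$$\frac r{r_1}e^{-\lambda_1}\gtrsim e^{-(\omega^2-\theta^2)/2}\ge e^{-\lambda}.$$
This gives the required bound on $\int\eta f$. $\square$

**Proof of the theorem.** Apply Lemma C.1 with $r=\min\{\rho+d/N,1/2\}$, and replace $f$ by $f/6$. Let $f_\pm$ be its positive and negative parts, and define
$$\pi_\pm=f_\pm(m)\,dm+\big(1-\tfrac12\|f\|_1\big)\delta_0,\qquad Q_\pm=\pi_\pm*\varphi,\qquad p_\pm=\int\eta\,d\pi_\pm .$$
The measures $\pi_\pm$ are probability measures on $(-\infty,0]$. We have $p_\pm\in[11q/12,q]$ and $\mathrm{TV}(Q_+,Q_-)\le r/12$. Put $\Delta=p_+-p_-=\int\eta f$ and $\bar p=(p_++p_-)/2$.

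*Prior.* Arrange $2k$ of the sets in Assumption 3 into $k=\lfloor d/2\rfloor$ pairs. Choose $n$ points from each set, and let $x$ be uniform on all chosen points. Independent uniform signs $\zeta_1,\ldots,\zeta_k$ designate one set in each pair as *high*. Given the signs, draw the values $\mu(x)$ independently, from $\pi_+$ on high sets and from $\pi_-$ on the others. We let $n\to\infty$ with all other parameters fixed.

*Corruption.* If $\rho\ge d/N$, a maximal coupling gives a Markov kernel that sends $Q_+$ to $Q_-$ and changes $z\sim Q_+$ with probability at most $\rho/6$. Apply this kernel on the high sets. If $\rho<d/N$, take $\tilde P=P$. By the law of large numbers, $p\to\bar p$ in probability, and the pair is admissible with probability tending to one.

*Information about the signs.* With probability tending to one, the $N$ sampled features are distinct. Given distinct features and the signs, the clean positivities are independent with laws $Q_\pm$.

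In the corrupted case, the observed positivities all have law $Q_-$ and reveal nothing about the signs. In the other case, flipping one sign changes the law of the sample in total variation by at most
$$\frac Nk\,\mathrm{TV}(Q_+,Q_-)+o(1)\le\frac d{6k}+o(1)\le\frac12+o(1).$$
In both cases, the posterior means $\bar\zeta_i=\mathbb E[\zeta_i\mid\text{sample}]$ satisfy $\mathbb E|\bar\zeta_i|\le\frac12+o(1)$.

*Excess error.* At unsampled points of the two sets in pair $i$, the posterior means of $\eta(\mu(x))$ are $\bar p\pm\Delta\bar\zeta_i/2$. The sampled points have total mass $o(1)$. Every learner therefore satisfies
$$\mathbb E\,\mathrm{Cov}_P(y,\hat g)\le\frac\Delta{4k}\sum_{i=1}^k\mathbb E|\bar\zeta_i|+o(1)\le\frac\Delta8+o(1).$$
The classifier in $\mathcal G$ that selects the high sets has covariance tending to $\Delta/4$.

Balanced accuracy is bounded. Replacing $p$ by $\bar p$ in (1), and discarding inadmissible pairs, therefore changes expectations by $o(1)$. We conclude that
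$$\mathcal R_N\ge\frac{\Delta}{16\,\bar p(1-\bar p)}\ge\frac\Delta{16q}\gtrsim\frac{e^{-\lambda}}{1+\lambda}.\qquad\square$$

## Appendix D. Proof of Theorem 4.4

Rescale $s$ so that $s(-\infty)=0$ and $s(+\infty)=1$, and put $h(m)=\mathbb Es(m+\xi)$. We use distributions on at most three points shattered by $\mathcal G$. On these, a covariance maximizer accepts each point whose mean label is above the overall mean and rejects each point whose mean label is below it.

Let $\varepsilon$ be the supremum, over such admissible pairs, of the smallest excess error of a maximizer. It suffices to prove the stated lower bound for $\varepsilon$. We may assume that $\varepsilon\le1/64$.

The Gaussian hazard rate $\Lambda=\varphi/\bar\Phi$ is increasing and satisfies $u\le\Lambda(u)\le u+1/u$ for $u>0$. Define $b$ by $\eta(-b)=q/2$. From $\log2=\int_0^b\Lambda(\theta+t)\,dt$ and $\theta\ge5$, we get
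$$\frac1{2\theta}\le b\le\frac{\log2}\theta.$$

*Step 1: accuracy on clean data.* Suppose that $1/2<\gamma<h(-b)/h(0)$. Put masses $1/2$, $\gamma/2$ and $(1-\gamma)/2$ on the means $-b$, $0$ and $m$, respectively. If $m$ is sufficiently negative, every maximizer accepts the first point.

This point has risk $q/2$, whereas $p-q/2\ge q(\gamma-\frac12)/2$. By (1), accepting it costs at least $(\gamma-\frac12)/8$. Hence
$$h(-b)\le(\tfrac12+8\varepsilon)\,h(0).\tag{D.1}$$

*Step 2: soft positives must be rare.* Write $h(0)=\bar\Phi(\theta')$. Since $0\le s\le1$, the Neyman–Pearson lemma gives
$$h(-t)\ge\bar\Phi(\theta'+t)\qquad(t\ge0).\tag{D.2}$$
Combining (D.1) and (D.2),
$$b\,\Lambda(\theta'+b)\ge\log\frac{\bar\Phi(\theta')}{\bar\Phi(\theta'+b)}\ge\log2-16\varepsilon\ge b\theta-16\varepsilon.$$
Thus $\Lambda(\theta'+b)\ge(1-32\varepsilon)\theta\ge\theta/2$, which forces $\theta'+b\ge\theta/4$. The upper bound on $\Lambda$ now gives
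$$\theta'\ge(1-32\varepsilon)\theta-5/\theta>0.$$
Therefore $h(0)<1/2$, and
$$\varphi(\theta')\le\varphi(\theta)e^{\theta(\theta-\theta')}\lesssim\theta q\,e^{32\varepsilon\theta^2}.\tag{D.3}$$

*Step 3: corruption.* Take two equally likely points with means $0$ and $-t$, where $t=\min\{b,\rho/(8\varphi(\theta'))\}$. Then $p\ge3q/4$. By (D.2), their mean labels differ by at most $t\varphi(\theta')\le\rho/8$.

At the second point, with probability $\rho$, replace $z$ by a value at which $s\ge3/4$. This raises its mean label by at least $\rho/4$, so every maximizer reverses the two points. It follows that
$$\varepsilon\ge\frac{q-\eta(-t)}{4q}\ge\frac{1-e^{-\theta t}}4\ge\frac{\theta t}8.$$
The case $t=b$ would contradict $\varepsilon\le1/64$. Hence $t=\rho/(8\varphi(\theta'))$, and (D.3) gives, for an absolute constant $C$,
$$\frac\rho q\le C\varepsilon\,e^{32\varepsilon\theta^2}\le e^{(C+32)\varepsilon\theta^2}-1.$$
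Since $\theta^2\asymp\log(1/q)$, the theorem follows. $\square$
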